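\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assume}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\ex}{\mathrm{exit}}
\newcommand{\eps}{\varepsilon}

\title{\large\bf Open-Loop Solvability of Cone-Constrained Zero-Sum Stochastic
Linear-Quadratic Games with Jumps: A Dichotomy and an Exponential-Time Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

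\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Tang, Li and Xiong proved that a zero-sum stochastic linear-quadratic (SLQ) game with a
scalar jump-diffusion state and bounded coefficients has an open-loop saddle point under
two hypotheses: the control cones are convex, and a uniform convexity--concavity
condition (UCC) holds for all square-integrable controls, admissible or not. We determine
for which cones either hypothesis can be relaxed. Fix two closed cones different from
$\{0\}$. Under UCC, a saddle point exists for all data if and only if both cones are
convex. If UCC is required only of admissible controls, a saddle point exists for all
data if and only if both cones are linear subspaces. In every remaining case, deciding
whether a saddle point exists is EXPTIME-hard for regime-switching games whose data are
written in binary, over finitely many constants fixed by the cones. So, unconditionally,
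no criterion for solvability can be checked in polynomial time. The second case includes
two scalar controls with no-shorting constraints. The hard games have an exponentially
large jump intensity, and the value gap that we certify in them is exponentially small.

\section{Introduction}

Throughout, $W$ is a scalar Brownian motion and $N$ is an independent Poisson random
measure on $[0,\infty)\times U_0$ with compensator $\nu(dz)dt$, where $\nu$ is finite.
Their augmented filtration is $\mathbb F$, and $\widetilde N$ is the compensated measure.
Two players steer the real-valued state
\begin{equation}\label{state}
\left\{
\begin{aligned}
dX(t)={}&\big(AX+B_1^\top u_1+B_2^\top u_2\big)dt
+\big(CX+D_1^\top u_1+D_2^\top u_2\big)dW(t)\\
&+\int_{U_0}\big(E(z)X(t-)+F_1(z)^\top u_1+F_2(z)^\top u_2\big)\widetilde N(dt,dz),\\
X(0)={}&x.
\end{aligned}\right.
\end{equation}
For $k=1,2$, let $\Pi_k\subseteq\RR^{m_k}$ be a closed cone, that is, a nonempty closed
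set that is invariant under multiplication by nonnegative numbers. We do not assume that
it is convex. The set $\cU_k$ of admissible controls consists of the $\Pi_k$-valued
predictable processes with $\|u_k\|^2:=\E\int_0^T|u_k|^2dt<\infty$. Player 1 pays
Player 2 the amount
\begin{equation}\label{cost}
J(x;u_1,u_2)=\E\Big[\int_0^T\big(QX^2+u_1^\top R_{11}u_1+2u_1^\top R_{12}u_2
+u_2^\top R_{22}u_2\big)dt+GX(T)^2\Big].
\end{equation}

\medskip\noindent\textbf{Problem (E).}
Given the data and $x$, decide whether there is an \emph{open-loop saddle point}, that
is, a pair $(u_1^*,u_2^*)\in\cU_1\times\cU_2$ with
\[
J(x;u_1^*,u_2)\le J(x;u_1^*,u_2^*)\le J(x;u_1,u_2^*)
\qquad\text{for all }(u_1,u_2)\in\cU_1\times\cU_2 .
\]

Without constraints this problem is well understood. Mou and Yong \cite{MY} treated it in
Hilbert space. Sun and Yong \cite{SY} characterized saddle points by convexity--concavity
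and a forward--backward system. Sun \cite{Sun} showed that, for deterministic
coefficients, UCC gives a saddle point and a Riccati representation of it. For random
coefficients, Zhang and Xu \cite{ZX} constructed optimal control--strategy pairs, also
under convex cone constraints.

The one-player theory does not need convex cones. Following the work of Hu and Zhou
\cite{HZ} on diffusions, Czichowsky and Schweizer \cite{CS} and Hu, Shi and Xu \cite{HSX}
solved problems with jumps for general closed cones. For unconstrained problems with
jumps and indefinite weights, see Ding, Wen, Xiong and Zhang \cite{DWXZ}.

The closest work is that of Tang, Li and Xiong \cite{TLX}, who turned the model of
\cite{HSX} into the game \eqref{state}--\eqref{cost}. They proved that a unique saddle
point exists under UCC. Under further conditions they represented it through indefinite
extended stochastic Riccati equations with jumps (IESREJs). Two of their hypotheses look
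removable: the cones are required to be convex, and UCC is tested on controls that the
players may not use. Even if these could not be removed, one might expect a few more
Riccati equations to settle Problem (E), because the state is scalar and the game is
homogeneous. We prove three results.

First, convexity is necessary cone by cone. If neither cone is $\{0\}$ and one is not
convex, then some game with deterministic coefficients and no jumps satisfies UCC and has
no open-loop value (Theorem \ref{thm:gap}).

Second, for every fixed pair of closed cones different from $\{0\}$, Problem (E) is
either trivial or intractable (Theorem \ref{thm:main}):
\begin{center}
\begin{tabular}{l|l|l}
hypothesis on $J$ & a saddle point always exists & EXPTIME-hard\\\hline
UCC & both cones convex & all other pairs\\
UCC on admissible controls & both cones subspaces & all other pairs
\end{tabular}
\end{center}
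Hardness refers to regime-switching games with data in binary
(Definition \ref{def:tab}). The second row covers $\Pi_1=\Pi_2=[0,\infty)$, which is the
model of \cite{TLX} with only its UCC weakened.

Third, the Riccati system is not the source of the difficulty. When $\Pi_1$ is not
convex, the IESREJs of our hard games have positive bounded solutions, and the feedback
candidate is explicit (Proposition \ref{prop:ric}). What is hard is to tell whether this
candidate is a saddle point.

It is known that an open-loop value can fail to exist under Isaacs' condition; see
Buckdahn's example in \cite{PZ}. Hardness is also known for static nonconvex quadratic
problems in growing dimension \cite{MK,BCCH}. Here the dimensions and the cones are fixed,
and we know of no earlier lower bound in this setting. Our reduction passes through a game
against nature \cite{Pap} in which a counter must hit a target, and it uses the usual
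digit encoding of subset-sum reductions. Haase and Kiefer \cite{HK} proved
EXPTIME-completeness for counter problems of this kind. As they observe, paths of
exponential length have doubly exponentially small probabilities, and we cannot afford
such small margins. We obtain a singly exponential margin from the interactive proofs of
Goldwasser, Kalai and Rothblum \cite{GKR}. The main new step is to embed the counter in a
homogeneous scalar game so that the saddle point, when it exists, is exact. This step
uses jumps of the state across zero, a feature emphasized in \cite{HSX,TLX}.

Section 2 fixes the hypotheses and the input format. Section 3 gives the example without
jumps. Section 4 proves hardness of an auxiliary switching problem, and Section 5
transfers it to the game.

\section{Preliminaries}

We write $x^\pm=\max\{\pm x,0\}$ and $\E[Y;\Omega']=\E[Y\mathbf 1_{\Omega'}]$. All
coefficients are bounded and predictable, and $G$ is bounded and
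$\mathcal F_T$-measurable. Hence $\E\sup_tX(t)^2<\infty$ for square-integrable controls.
Left limits are omitted in $dt$-integrals. The open-loop upper and lower values are
\[
V^+(x)=\inf_{u_1\in\cU_1}\sup_{u_2\in\cU_2}J(x;u_1,u_2),\qquad
V^-(x)=\sup_{u_2\in\cU_2}\inf_{u_1\in\cU_1}J(x;u_1,u_2).
\]
They coincide whenever there is a saddle point at $x$. The next three assumptions are in
force only where they are named.

\begin{assume}[UCC]\label{ucc}
There is $\delta>0$ such that
\begin{equation}\label{eq:ucc}
J(0;u_1,0)\ge\delta\|u_1\|^2,\qquad J(0;0,u_2)\le-\delta\|u_2\|^2
\end{equation}
for all square-integrable predictable $u_k$ with values in $\RR^{m_k}$.
\end{assume}

\begin{assume}[UCC on admissible controls]\label{uccp}
There is $\delta>0$ such that \eqref{eq:ucc} holds for all $u_k\in\cU_k$.
\end{assume}

\begin{assume}\label{sign}
$F_2=0$, $R_{12}=0$, $D_1D_2^\top=0$, $Q\ge0$, $G\ge\frac12$, $R_{11}\succeq I$, and
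$R_{22}\preceq-rI$ for a constant $r>0$.
\end{assume}

Assumption \ref{sign} collects the structural condition (5.1) and the sign conditions of
\cite{TLX}. Whenever we verify it, $r$ can be taken arbitrarily large while $Q$, $G$ and
the coefficients of \eqref{state} stay bounded. We do not impose the nondegeneracy of the
control noise in \cite[Assumption 4.1]{TLX}. It is not a hypothesis of the following
theorem, which is the result whose limits we determine.

\begin{theorem}[{\cite[Theorem 3.1]{TLX}}]\label{thm:tlx}
If $\Pi_1$ and $\Pi_2$ are convex and Assumption \ref{ucc} holds, then there is a unique
open-loop saddle point at every $x$.
\end{theorem}

\begin{definition}\label{def:tab}
A \emph{tabulated game} has a finite mark space with rational intensities and a horizon
$T=h+1$, where $h$ is a positive integer. It has a finite set of regimes, an initial
regime and a transition table $(i,z)\mapsto i\cdot z$. The regime process $\alpha$ moves
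from $i$ to $i\cdot z$ at each atom of $N$ with mark $z$. On $[0,h]$ the coefficients are
listed functions of $\alpha(t-)$ and the mark. The coefficients on $(h,T]$, and $G$, are
listed functions of $\alpha(h)$ and the mark. Each entry is a polynomial of degree at most
two, with rational coefficients, in a finite list of real constants that is fixed once
for each pair of cones. All rational numbers are written in binary.
\end{definition}

The constants are there only because an arbitrary cone need not contain rational points.
For the standard cones in Remark \ref{rem:rat}, every entry is rational.

EXPTIME is the class of languages decidable in deterministic time $2^{n^{O(1)}}$. It is
closed under complement. By the time hierarchy theorem \cite{AB}, for every EXPTIME-hard
problem there is $c>0$ such that no algorithm solves it in time $O(2^{n^c})$.

\section{Open-loop values for nonconvex cones}

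\begin{lemma}\label{lem:near}
Let $\Pi\subset\RR^m$ be a closed cone that is not convex. There are a unit vector $p$, a
number $\varsigma\in(0,1]$, points $v_0,v_1\in\Pi$ and a vector $\ell$ such that
$g(x,v):=|v|^2-2xp^\top v+\varsigma x^2$ satisfies
\[
g\ge0\ \text{ on }[0,\infty)\times\Pi,\qquad
g(x,v)\ge\tfrac12|v|^2-2x^2\ \text{ on }\RR\times\RR^m,
\]
and such that $g(1,v_a)=0$ and $\ell^\top v_a=a$ for $a=0,1$.
\end{lemma}

\begin{proof}
By the Bunt--Motzkin theorem \cite[Section 1.2]{Sch}, a closed set to which every point
of $\RR^m$ has a unique nearest point is convex. So some $p\ne0$ has two distinct nearest
points $v_0,v_1$ in $\Pi$, and we may scale to $|p|=1$. Minimizing along the ray through
$v_a$ gives $p^\top v_a=|v_a|^2$. Hence
$|v_a|^2=1-\operatorname{dist}(p,\Pi)^2=:\varsigma$, and $\varsigma>0$ because
$v_0\ne v_1$. Two distinct points of the hyperplane $p^\top v=\varsigma$ are linearly
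independent, so $\ell$ exists. Finally,
$g(1,v)=|v-p|^2-\operatorname{dist}(p,\Pi)^2$. The inequalities follow from homogeneity
and from $2|x||v|\le\frac12|v|^2+2x^2$.
\end{proof}

\begin{theorem}\label{thm:gap}
Let $\Pi_1,\Pi_2\ne\{0\}$ be closed cones, not both convex, and let $r\ge100$. There is a
game on $[0,2]$, with deterministic piecewise constant coefficients and no jumps, that
satisfies Assumptions \ref{ucc} and \ref{sign} and has $V^-(1)<V^+(1)$.
\end{theorem}

\begin{proof}
Let $\Pi_k$ be nonconvex and let $k'$ be the other player. Put $\iota=1$ if $k=1$ and
$\iota=-1$ if $k=2$. Apply Lemma \ref{lem:near} to $\Pi_k$, pick a unit vector
$e\in\Pi_{k'}$, and put $\eps=1/(r+\iota)$. Set
\[
A=\frac{\iota\varsigma}{2r},\quad B_k=-\iota p,\quad D_k=\frac{\ell}{|\ell|}
\quad\text{on }[0,1],\qquad B_{k'}=\iota e\quad\text{on }(1,2],
\]
\[
R_{kk}=\iota rI-D_kD_k^\top,\qquad R_{k'k'}=-\iota rI,\qquad G=\eps r .
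\]
Everything not specified is zero. Assumption \ref{sign} holds, and $G\le2$. If $x=0$ and
only one control $u$ is nonzero, Gronwall's inequality gives $\E X(2)^2\le15\|u\|^2$. So
Assumption \ref{ucc} holds.

Let $x=1$, $y=X(1)$ and $w=\int_1^2e^\top u_{k'}dt$. Note that $y$ depends only on $u_k$.
It\^o's formula and the identity
\begin{equation}\label{eq:square}
\eps r(y+\iota w)^2-\iota rw^2=y^2-\iota\eps(y-rw)^2
\end{equation}
give
\begin{equation}\label{eq:id3}
\iota(J-1)=\frac1r\E\int_0^1g(X,ru_k)dt+r\E\int_1^2|u_k|^2dt
-\eps\E(y-rw)^2-r\E\Big[\int_0^2|u_{k'}|^2dt-w^2\Big].
\end{equation}
The last bracket is nonnegative.

On $[0,1]$, the drift of $\exp(3-3t)(X^-)^2$ vanishes on $\{X\ge0\}$. On $\{X<0\}$ it is
at most
\[
\exp(3-3t)\big(2|u_k|^2-X^2\big)\le\frac r2|u_k|^2-\frac2rX^2 .
\]
In both cases it is at most $g(X,ru_k)/r$. So the first term on the right of
\eqref{eq:id3} is at least $\E(y^-)^2$. Thus, for every $u_k$, the reply
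$u_{k'}=r^{-1}y^+e\mathbf 1_{(1,2]}$ gives $\iota(J-1)\ge(1-\eps)\E(y^-)^2\ge0$.

For $a=0,1$, let $u_k^a$ be the outcome of the feedback $r^{-1}Xv_a\mathbf 1_{[0,1]}$. On
$[0,1]$ the state is then a geometric Brownian motion with volatility $a/(r|\ell|)$. Call
its value at time $1$ $y^a$. The first two terms on the right of \eqref{eq:id3} vanish.
Hence, for every $u_{k'}$, the average of $\iota(J-1)$ over $a=0,1$ is at most
$-\frac\eps4\E(y^1-y^0)^2$. Together with the preceding paragraph, this gives
\[
V^+(1)-V^-(1)\ge\frac\eps4\E(y^1-y^0)^2>0. \qedhere
\]
\end{proof}

Formula \eqref{eq:id3} shows the mechanism used below. The opponent's open-loop control
is a forecast of $y$, and a player who deviates earns the squared forecast error. In this
example the deviation is free. When it is charged for, solvability depends on whether some
deviation earns more than it costs.

\section{A switching problem}

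From now on $U_0=\{0,1,2,3,4\}$, with intensities
\[
\nu_0=\nu_1=\Lambda/2,\qquad\nu_2=1,\qquad\nu_3=\lambda,\qquad\nu_4=\mu .
\]
The integers $\lambda\ge1$ and $\mu\in\{0,1\}$ are given, and $\Lambda$ will be chosen.
The marks $0$ and $1$ are called \emph{fast}.

\begin{definition}\label{def:sw}
A \emph{switching system} consists of an integer $\Lambda$, a regime process, and
rational \emph{multipliers} $\phi_i(z)$ and \emph{fees} $f_i$ for $i\in\mathcal I$ and
$z\le2$. Here $\mathcal I$ is a finite set of active regimes that contains the initial
one. The only other regimes are $\star,\dagger_3,\dagger_4$, which are absorbing. For
$i\in\mathcal I$ we require:
\begin{enumerate}
\item[(a)] $i\cdot3=\dagger_3$ and $i\cdot4=\dagger_4$. For $z\le2$ the regime $i\cdot z$
is active, except that $\ex\cdot2=\star$ for one regime $\ex\in\mathcal I$.
\item[(b)] $\phi_\ex(0)=\phi_\ex(1)=1$ and $\phi_\ex(2)=-1$. For $i\ne\ex$, we have
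$0\le\phi_i(z)\le1$ and $\sum_{z\le2}\nu_z(1-\phi_i(z))\le1$.
\item[(c)] $0\le f_i\le9$ and $f_\ex\ge4$.
\end{enumerate}
\end{definition}

Let $\zeta$ be the absorption time and $\Omega_\star=\{\alpha(\zeta)=\star\}$. Note that
$\PP(\zeta>t)\le\exp(-\lambda t)$. A \emph{policy} is a predictable $\{0,1\}$-valued
process $a$. It \emph{takes} the transition at an atom $(t,z)$ if $t\le\zeta$, $z\le2$ and
$a(t)=1$. The process $\rho=\rho^a$ starts at $1$, is multiplied by
$\phi_{\alpha(t-)}(z)$ at each transition taken, and is otherwise constant. The reward and
the cost of $a$ are
\[
\cR(a)=\E\big[(\rho(\zeta)-1)^2;\Omega_\star\big],\qquad
\cC(a)=\E\int_0^\zeta f_\alpha\,a\,\rho^2dt .
\]
Only the transition into $\star$ can make $\rho$ negative, and it has intensity one. So
(c) and the compensation formula give
\begin{equation}\label{eq:neg}
\cC(a)\ge4\,\E\big[(\rho(\zeta)^-)^2;\Omega_\star\big].
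\end{equation}

\begin{proposition}\label{prop:sw}
Let $\mathsf L\in\mathrm{EXPTIME}$. From a word $\mathsf w$ one can compute, in polynomial
time, a switching system and a rational $\sigma\in(0,1)$ such that:
\begin{enumerate}
\item[(i)] if $\mathsf w\in\mathsf L$, then $\cR(a)\ge\cC(a)+\sigma$ for some policy;
\item[(ii)] if $\mathsf w\notin\mathsf L$, then $\cC(a)\ge(1+\sigma)\cR(a)$ for every
policy.
\end{enumerate}
\end{proposition}

The proof relies on the following theorem of \cite{GKR}: \emph{every language in
$\mathrm P$ has a public-coin interactive proof with perfect completeness and soundness
error $1/2$ whose verifier uses polynomial time and logarithmic space.} As usual for
space-bounded verifiers, coins and messages are read once. We need a scaled-up form. Call
$y\in\{0,1\}^s$ \emph{running} if $y_1=1$ and $y_s=0$, \emph{accepting} if $y=0$, and
\emph{rejecting} if $y_s=1$.

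\begin{lemma}\label{lem:gkr}
Let $\mathsf L\in\mathrm{EXPTIME}$. From $\mathsf w$ one can compute, in polynomial time,
a Boolean circuit $\Gamma:\{0,1\}^{s+2}\to\{0,1\}^s$, a running word $y^0$ and a binary
integer $H\ge1$ with the following properties. Let $y^n=\Gamma(y^{n-1},c_n,z_n)$ as long
as $y^{n-1}$ is running, where the $z_n$ are fair coins and a strategy chooses $c_n$
knowing $z_1,\dots,z_{n-1}$. Every play ends in an accepting or rejecting word within $H$
steps. If $\mathsf w\in\mathsf L$, some strategy is always accepted. If
$\mathsf w\notin\mathsf L$, every strategy is accepted with probability at most $1/2$.
\end{lemma}

\begin{proof}
For a suitable integer $j$, padding each word $\mathsf w$ with $2^{|\mathsf w|^j}$ blanks
turns $\mathsf L$ into a language in $\mathrm P$. Apply the theorem of \cite{GKR} to that
language, and give the verifier a clock. A configuration, including the clock and the
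position of the input head, has polynomially many bits in $|\mathsf w|$. Supply one prover
bit and one coin at each step, and let the verifier ignore those it does not need. The
unused coins only randomize the prover, which does not raise the optimal acceptance
probability. The next configuration is computed by a circuit that can be built from
$\mathsf w$ in polynomial time. Two extra bits give the stated encoding.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sw}]
\emph{Step 1: linear equations for one step.}
Rewrite $\Gamma$ with AND and XOR gates, using $y_1$ in place of the constant $1$. This is
correct on running words. For bits, the equation $\xi_i+\xi_j=\xi_k+2\xi_l$ says that
$\xi_k$ is the XOR and $\xi_l$ the AND of $\xi_i$ and $\xi_j$. Give every gate both
outputs, and list the wires as $\xi\in\{0,1\}^L$. The first $s$ wires carry $y$, wire
$s+1$ carries $c$, wire $s+2$ is auxiliary, and wire $s+3$ carries the coin. Write
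$\mathsf A(z)\xi=0$ for the gate equations together with
\[
\xi_{s+2}=\xi_1,\qquad\xi_{s+3}=z\,\xi_{s+2}.
\]
Only column $s+2$ of $\mathsf A(z)$ depends on $z$. The entries of $\mathsf A(z)$ lie in
$[-2,2]$, and those of $\mathsf A(z)\xi$ lie in $[-3,3]$. Let $\mathsf I\xi$ and
$\mathsf O\xi$ be the input and output words. If $\mathsf I\xi=y$ is running and
$\mathsf A(z)\xi=0$, then $\mathsf O\xi=\Gamma(y,\xi_{s+1},z)$. Conversely, for running
$y$ and any $c,z$, the system has a solution that begins with $(y,c,1)$.

\emph{Step 2: regimes and weights.}
Let $n_0$ be the least integer with $2^{n_0}\ge HL+s$, and put $L'=s-1+n_0$. For
$\mathsf p=0,1$, a fast mark advances the regime along
\[
\mathrm{start}\to(0,1),\qquad
(\mathsf p,1)\to\dots\to(\mathsf p,L)\to\mathrm{end}_{\mathsf p}\to(1-\mathsf p,1),\qquad
[\mathsf p,1]\to\dots\to[\mathsf p,L']\to\ex .
\]
The initial regime is start. Mark $2$ sends $\mathrm{end}_{\mathsf p}$ to $[\mathsf p,1]$
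and $\ex$ to $\star$. In all other cases a mark $z\le2$ leaves the regime unchanged. A
passage through $(\mathsf p,1),\dots,(\mathsf p,L)$ is a \emph{round}. A passage through
$[\mathsf p,1],\dots,[\mathsf p,L']$ is the \emph{check}.

Some transitions carry an integer vector. Its coordinates are, in this order, one flag,
two banks (numbered $0$ and $1$) of $s$ coordinates each, and one residual for each row of
$\mathsf A$. Let $\mathbf e_j$ denote the standard basis vectors. The fast transition with
mark $z$
\begin{itemize}
\item out of start carries $1$ in the flag and $y^0$ in bank $0$;
\item out of $(\mathsf p,j)$ carries $-\mathsf I\mathbf e_j$ in bank $\mathsf p$,
$\mathsf O\mathbf e_j$ in bank $1-\mathsf p$, and $\mathsf A(z)\mathbf e_j$ in the
residuals;
\item out of $[\mathsf p,j]$, for $j\le s-1$, carries $-\mathbf e_j$ in bank
$1-\mathsf p$.
\end{itemize}
All other coordinates are zero. Let $n_1$ be the number of coordinates and
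$\Xi=8^{n_1}$. A transition with vector $\mathbf k$ gets the \emph{weight}
$\Xi+\sum_j8^{j-1}\mathbf k_j\in(0,2\Xi)$. The last $n_0$ steps of the check get the
weights $\Xi,2\Xi,\dots,2^{n_0-1}\Xi$. All other weights are zero. Let $K$ and $\mathbf K$
be the sums of the weights and of the vectors of the transitions taken. Put
\[
S=2^{n_0}\Xi+1,\qquad\Lambda=4(1+\lambda+\mu)\big(H(L+1)+L'\big),\qquad
\gamma=\Lambda^{-2}.
\]
Every weight is at most $S$. Reducing modulo $8$ shows that $K=S$ is possible only if the
transition out of start is taken. Looking at the first nonzero coordinate of
$\mathbf K-\mathbf e_1$ shows that
\begin{equation}\label{eq:digits}
0<|\mathbf K-\mathbf e_1|_\infty<8\quad\Longrightarrow\quad K\not\equiv S\pmod\Xi .
\end{equation}

\emph{Step 3: hitting the target.}
Any block of at most $H(L+1)+L'$ consecutive atoms is entirely fast with probability at
least $3/4$. Starting from $\mathrm{end}_{\mathsf p}$, the process reaches $\star$ without
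another round if the next mark is $2$, the following $L'$ marks are fast, and the first
mark after them that is not fast is $2$. This event has probability at least
\begin{equation}\label{eq:catch}
\frac1{\Lambda+1+\lambda+\mu}\cdot\frac34\cdot\frac1{1+\lambda+\mu}
\ge\frac4{5\Lambda}\cdot\frac34\cdot\frac4\Lambda\ge2\gamma .
\end{equation}
In particular $\PP(\Omega_\star)\ge\gamma$.

In a round, let $\xi_j=1$ if the transition out of $(\mathsf p,j)$ is taken and $\xi_j=0$
otherwise. Let $z$ be the mark that leaves $(\mathsf p,s+2)$. The round subtracts
$\mathsf I\xi$ from bank $\mathsf p$, adds $\mathsf O\xi$ to the other bank, and adds
$\mathsf A(z)\xi$ to the residuals.

Suppose that $\mathsf w\in\mathsf L$. Take the transition out of start. In each round,
follow the winning strategy and use the corresponding solution $\xi$ from Step 1. This is
predictable, because $\xi_1,\dots,\xi_{s+2}$ do not depend on $z$. After acceptance, take
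nothing in the rounds. In the check, erase the current word, whose last bit is zero. At
that point $\mathbf K=\mathbf e_1$, and the total weight is $n\Xi+1$ with
$1\le n\le HL+s$. Use the last $n_0$ steps to add $(2^{n_0}-n)\Xi$. Thus
\begin{equation}\label{eq:yes}
\mathsf w\in\mathsf L\quad\Longrightarrow\quad
K=S\text{ on }\Omega_\star\text{ for some policy.}
\end{equation}

Suppose that $\mathsf w\notin\mathsf L$, and fix a policy. Let $\mathcal E$ be the event
that the transition out of start is taken. On $\mathcal E$, follow the rounds from
$y=y^0$. Call a round \emph{faulty} if $\mathsf I\xi\ne y$, or $\mathsf A(z)\xi\ne0$, or
$\mathsf O\xi$ is rejecting. If it is not faulty, replace $y$ by
$\mathsf O\xi=\Gamma(y,\xi_{s+1},z)$. Stop following at acceptance, at the first faulty
round, or when the regime leaves the cycle of rounds.

The coin $z$ is fair given everything that precedes its atom, and this includes
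$\xi_{s+1}$. Consider the optimal probability of acceptance from the current word in the
remaining steps, set to zero after a fault or an interruption. This is a supermartingale
along the rounds. So, given $\mathcal E$, acceptance has probability at most $1/2$. The
first $H$ rounds are completed with probability at least $3/4$. Hence a faulty round is
completed with probability at least $1/4$.

The end of the first faulty round is a stopping time at which the regime is some
$\mathrm{end}_{\mathsf p}$. At that time there is a nonzero entry in bank $\mathsf p$, in
the residuals, or in the last coordinate of bank $1-\mathsf p$. The check changes none of
these coordinates. If it follows at once, then $0<|\mathbf K-\mathbf e_1|_\infty\le3$ at
its end, and $K\ne S$ by \eqref{eq:digits}. By \eqref{eq:catch} and the strong Markov
property,
\begin{equation}\label{eq:no}
\mathsf w\notin\mathsf L\quad\Longrightarrow\quad
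\PP(\Omega_\star,\ K>0,\ K\ne S)\ge\frac\gamma2\PP(\mathcal E)
\ge\frac\gamma2\PP(\Omega_\star,\ K=S).
\end{equation}

\emph{Step 4: multipliers and fees.}
Put
\[
\eta=(\Lambda S)^{-2},\qquad\rho_0=1-\eta S,\qquad\theta=\gamma\eta^2/64,\qquad
\beta=1+\rho_0-\theta\in[\tfrac32,2].
\]
The transition into $\star$ gets the multiplier $-1$. Any other transition of weight $k$
gets the multiplier $1-\eta k$. Let $\pi_i$ be the probability of reaching $\star$ from
$i$. These numbers solve a strictly diagonally dominant rational linear system, so they
can be computed in polynomial time. Define
\[
f_i=\beta\sum_{z\le2}\nu_z\pi_{i\cdot z}\big(1-\phi_i(z)^2\big)\quad(i\ne\ex),\qquad
f_\ex=1+\beta+\frac1{\rho_0}=4+\frac{\eta^2S^2}{\rho_0}-\theta .
\]
Since $\Lambda\eta S\le1$, the conditions of Definition \ref{def:sw} hold.

On $\Omega_\star$, write $\bar\rho=\rho(\zeta-)$. Then
$1-\eta K\le\bar\rho\le\exp(-\eta K)$. Since $\eta(S+1)^2\le1$, it follows that
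\begin{equation}\label{eq:sep}
|\bar\rho-\rho_0|\le\tfrac12\eta^2S^2\quad\text{if }K=S,\qquad
|\bar\rho-\rho_0|\ge\tfrac12\eta\quad\text{if }K\ne S .
\end{equation}
At each atom time $T_n$ we have
$\pi_{\alpha(T_n)}=\PP(\Omega_\star\mid\mathcal F_{T_n})$. So, by the compensation formula,
the part of $\cC(a)$ paid outside $\ex$ equals
\[
\beta\,\E\sum_n\pi_{\alpha(T_n)}\big(\rho(T_n-)^2-\rho(T_n)^2\big)
=\beta\,\E[1-\bar\rho^2;\Omega_\star].
\]
The part paid in $\ex$ equals $f_\ex\E[a(\zeta)\bar\rho^2;\Omega_\star]$. Therefore
$\cR(a)-\cC(a)=\E[Y;\Omega_\star]$, where
\[
Y=\begin{cases}
(1-\bar\rho)^2-\beta(1-\bar\rho^2)\le-\frac12(1-\bar\rho),&a(\zeta)=0,\\[2pt]
\theta-(\bar\rho-\rho_0)^2/\rho_0,&a(\zeta)=1 .
\end{cases}
\]

If $\mathsf w\in\mathsf L$, use the policy in \eqref{eq:yes} with $a=1$ in $\ex$. By
\eqref{eq:sep} and $\Lambda\ge8$, we have $Y\ge\theta-\eta^4S^4/2\ge\theta/2$. Thus
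$\cR(a)-\cC(a)\ge\gamma\theta/2$.

If $\mathsf w\notin\mathsf L$, split $\Omega_\star\cap\{\rho(\zeta)\ne1\}$ into the part
$\mathcal B_0$ where $K\ne S$ and the part $\mathcal B_1$ where $K=S$. Then
$Y\le-\eta^2/8$ on $\mathcal B_0$, $Y\le\theta$ on $\mathcal B_1$, and $Y=0$ on the rest of
$\Omega_\star$. By \eqref{eq:no}, $\PP(\mathcal B_0)\ge\frac\gamma2\PP(\mathcal B_1)$. Hence
\[
\cC(a)-\cR(a)\ge\frac{\eta^2}{16}\PP(\mathcal B_0)
+\Big(\frac{\gamma\eta^2}{32}-\theta\Big)\PP(\mathcal B_1)
\ge\theta\,\PP(\mathcal B_0\cup\mathcal B_1)\ge\frac\theta4\cR(a).
\]
Both assertions hold with $\sigma=\gamma\theta/4$. The number of regimes and the bit
lengths of all numbers are polynomial in $|\mathsf w|$.
\end{proof}

\section{Complexity of open-loop solvability}

\begin{theorem}\label{thm:main}
Fix closed cones $\Pi_1,\Pi_2\ne\{0\}$.
\begin{enumerate}
\item[(i)] If both cones are convex, every game that satisfies Assumption \ref{ucc} has an
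open-loop saddle point. Otherwise Problem (E) at $x=1$ is EXPTIME-hard for tabulated games
that satisfy Assumption \ref{ucc} with $\delta=1$. If $\Pi_1$ is not convex,
Assumption \ref{sign} may be imposed as well.
\item[(ii)] If both cones are linear subspaces, every game that satisfies
Assumption \ref{uccp} has an open-loop saddle point. Otherwise Problem (E) at $x=1$ is
EXPTIME-hard for tabulated games that satisfy Assumption \ref{uccp} with $\delta=1/60$.
\end{enumerate}
In the hard cases it is already EXPTIME-hard to distinguish games that have a saddle point
from games with $V^+(1)-V^-(1)\ge\eps_0$, where the rational $\eps_0>0$ is given in binary
with the input.
\end{theorem}

Exchanging the players and replacing $J$ by $-J$ preserves Assumptions \ref{ucc} and
\ref{uccp}, the existence of a saddle point, and $V^+-V^-$. Also, Assumption \ref{ucc}
implies Assumption \ref{uccp}. So hardness has to be proved in two cases only:
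\begin{center}
(N) $\Pi_1$ is not convex;\qquad (C) $\Pi_1$ is convex but is not a subspace.
\end{center}
The proof needs three lemmas. The first extracts a binary choice from the cone.

\begin{lemma}\label{lem:q}
In both cases there are $v_0,v_1\in\Pi_1$, vectors $\ell,b$, a symmetric matrix $M$, and
numbers $c,C_0\ge0$ and $\mu\in\{0,1\}$ with the following properties. Put
\[
q(x,v)=v^\top Mv-2xb^\top v+cx^2+\mu\big((x-2\ell^\top v)^-\big)^2,\qquad
d(x,v)=\min\{|\ell^\top v|,\ |\ell^\top v-x|\}.
\]
Then $\ell^\top v_a=a$ and $q(1,v_a)=0$ for $a=0,1$, and
\begin{equation}\label{eq:q}
q(x,v)\ge d(x,v)^2-C_0(x^-)^2\qquad\text{on }\RR\times\Pi_1 .
\end{equation}
In case (N), $\mu=0$, $c>0$ and $M\succeq4\ell\ell^\top+2I$. In case (C), $\mu=1$,
$|v_1|=1$, and on $\RR\times\Pi_1$
\begin{equation}\label{eq:qC}
0\le\ell^\top v\le|v|,\qquad q(x,v)\ge d(x,v)^2+|v|^2-(\ell^\top v)^2 .
\end{equation}
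\end{lemma}

\begin{proof}
Write $t=\ell^\top v$.

(N) Take $g,v_0,v_1,\ell$ from Lemma \ref{lem:near}. Put
$n(x,v)=v-xv_0-t(v_1-v_0)$ and $\tilde q=g+|n|^2$. Then $\tilde q(1,v_a)=0$ and
\[
g\big(1,v-n(1,v)\big)=g\big(1,v_0+t(v_1-v_0)\big)=|v_1-v_0|^2\,t(t-1).
\]
For $v\in\Pi_1$ with $|v|\le4$, the number $g(1,v)$ is nonnegative and bounded. Since
$g(1,\cdot)$ is locally Lipschitz, there are constants $C_1,C_2$ with
\[
d(1,v)\le2|t(t-1)|\le C_1\big(g(1,v)+|n(1,v)|\big)\le C_2\,\tilde q(1,v)^{1/2}.
\]
For $|v|\ge4$ we have $\tilde q(1,v)\ge|v|^2/4$ and $d(1,v)\le|\ell||v|$. So, for a large
integer $\kappa\ge4|\ell|^2+2$, the quadratic form $q=\kappa\tilde q$ satisfies $q\ge d^2$
on $\{1\}\times\Pi_1$. By homogeneity it does so for all $x>0$. For $x\le0$ we have
$q\ge\frac\kappa2|v|^2-2\kappa x^2\ge d^2-2\kappa x^2$. Take $C_0=2\kappa$. Finally,
$M\succeq\kappa I$ and $c\ge\kappa\varsigma>0$.

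(C) There is $\bar v\in\Pi_1$ with $-\bar v\notin\Pi_1$. Separation gives a vector $\ell$
with $\ell^\top v\ge0$ on $\Pi_1$ and $\ell^\top\bar v>0$. Scale $\ell$ so that the maximum
of $\ell^\top v$ over the unit vectors of $\Pi_1$ is $1$. Let $v_1$ attain this maximum and
let $v_0=0$. Take $M=I-4\ell\ell^\top$, $b=-\ell$ and $c=C_0=0$. Then
\[
q(x,v)-\big(|v|^2-t^2\big)=
\begin{cases}(t-x)^2,&2t\ge x,\\ t(2x-3t)\ge t^2,&0\le2t<x.\end{cases}
\]
All the assertions follow.
\end{proof}

We now define the game. Fix a unit vector $e\in\Pi_2$ and an integer
\[
\lambda\ge\max\{9+16C_0,\ (|b|+2|\ell|)^2\}.
\]
Given $\mathsf L$ and $\mathsf w$, take the switching system and the number $\sigma$ from
Proposition \ref{prop:sw}. Let $h$ be the least integer with $2^h\ge8/\sigma$, and let
$r=\lceil324/\sigma\rceil$; any larger $r$ works as well. Put
\[
\eps=\frac1{r+1},\qquad T=h+1,\qquad\tau=\zeta\wedge h,\qquad
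\Omega_\star^h=\{\alpha(h)=\star\},\qquad\Omega_4^h=\{\alpha(h)=\dagger_4\}.
\]
On $[0,\tau]$, with $i=\alpha(t-)$, set
\begin{gather*}
F_1(z)=(\phi_i(z)-1)\ell\quad(z\le2),\qquad F_1(4)=-2\ell,\qquad
F_1(3)=-\frac1\lambda\Big(b+\sum_{z\ne3}\nu_zF_1(z)\Big),\\
B_1=-b,\qquad Q=c,\qquad
R_{11}=M-\sum_z\nu_zF_1(z)F_1(z)^\top+\eps f_i\,\ell\ell^\top .
\end{gather*}
Set $R_{11}=2I$ on $(\tau,T]$ and $R_{22}=-rI$ on $[0,T]$. Finally, set
\[
B_1=-\ell\,\mathbf 1_{\Omega_4^h},\quad B_2=e\,\mathbf 1_{\Omega_\star^h}
\quad\text{on }(h,T],\qquad
G=1-\eps\mathbf 1_{\Omega_\star^h}+\mathbf 1_{\Omega_4^h}.
\]
Everything not specified is zero. This is a tabulated game over the entries of
$\ell,b,M,c,e$, and it is computed from $\mathsf w$ in polynomial time.

On $[0,\tau]$ we have $B_1=\sum_z\nu_zF_1(z)$. So the state is constant between atoms
there, and it jumps by $F_1(z)^\top u_1$ at an atom with mark $z$. Put
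\[
y=X(\tau),\qquad w_1=\int_h^T\ell^\top u_1dt,\qquad w_2=\int_h^Te^\top u_2dt,
\]
\[
\mathcal Q=\E\int_0^\tau q(X,u_1)dt,\qquad\cD=\E\int_0^\tau d(X,u_1)^2dt,\qquad
\widehat\cC=\E\int_0^\tau f_\alpha(\ell^\top u_1)^2dt .
\]
Of these, only $w_2$ depends on $u_2$.

\begin{lemma}\label{lem:id}
For all $x$ and all admissible controls,
\begin{equation}\label{eq:id}
J(x;u_1,u_2)=x^2+\mathcal Q+\eps\widehat\cC+\Delta_1-\Delta_2
-\eps\,\E\big[(y-rw_2)^2;\Omega_\star^h\big],
\end{equation}
where
\begin{align*}
\Delta_1&=2\E\int_\tau^T|u_1|^2dt+\E\big[2(y-w_1)^2-y^2-(y^-)^2;\Omega_4^h\big]\ge0,\\
\Delta_2&=r\|u_2\|^2-r\,\E[w_2^2;\Omega_\star^h]\ge0 .
\end{align*}
Moreover, $\Delta_1=0$ if
\begin{equation}\label{eq:tail}
u_1=\tfrac12y^+v_1\mathbf 1_{\Omega_4^h}\mathbf 1_{(h,T]}\qquad\text{on }(\tau,T].
\end{equation}
\end{lemma}

\begin{proof}
It\^o's formula for $X^2$ and the definition of $R_{11}$ give
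\[
\E\Big[y^2+\int_0^\tau\big(QX^2+u_1^\top R_{11}u_1\big)dt\Big]
=x^2+\eps\widehat\cC+\E\int_0^\tau\big(u_1^\top Mu_1-2Xb^\top u_1+cX^2\big)dt .
\]
The compensation formula gives
\[
\E[(y^-)^2;\Omega_4^h]=\mu\,\E\int_0^\tau\big((X-2\ell^\top u_1)^-\big)^2dt .
\]
The terminal state is $y+w_2$ on $\Omega_\star^h$, $y-w_1$ on $\Omega_4^h$, and $y$
elsewhere. Now \eqref{eq:id} follows from \eqref{eq:square} with $\iota=1$, because
$\eps r=1-\eps$.

The Cauchy--Schwarz inequality gives $\Delta_2\ge0$. In case (N), the event $\Omega_4^h$
is null. In case (C), \eqref{eq:qC} gives $w_1\ge0$ and $w_1^2\le\int_h^T|u_1|^2dt$. The
minimum of $2w^2+2(y-w)^2$ over $w\ge0$ is $y^2+(y^-)^2$, and it is attained at $w=y^+/2$.
This proves both claims about $\Delta_1$.
\end{proof}

The last lemma rounds an arbitrary control to a policy. Its constants do not depend on the
large intensity $\Lambda$.

\begin{lemma}\label{lem:round}
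Let $x\in\{0,1\}$ and $u_1\in\cU_1$. Let $a(t)=1$ if $t\le\tau$ and
$|\ell^\top u_1(t)-X(t-)|<|\ell^\top u_1(t)|$, and let $a(t)=0$ otherwise. Then
$Z=X-x\rho^a$ satisfies
\begin{equation}\label{eq:round}
\E[Z(\tau)^2;\Omega_\star^h]\le8\cD,\qquad\E\int_0^\tau Z^2dt\le\cD .
\end{equation}
Moreover, $\mathcal Q\ge\cD/2$. If $x=1$, then also
$\cC(a)^{1/2}\le\widehat\cC^{1/2}+6\cD^{1/2}$.
\end{lemma}

\begin{proof}
On $[0,\tau]$ put $\chi=\ell^\top u_1-aX(t-)$, so that $|\chi|=d(X(t-),u_1)$. At an atom
with mark $z\le2$ and multiplier $\phi$, the process $Z$ jumps to
\[
\big(1+a(\phi-1)\big)Z+(\phi-1)\chi .
\]
The absolute value of this is at most $|Z|+|1-\phi||\chi|$. By Definition \ref{def:sw}(b),
\begin{equation}\label{eq:mom}
\sum_{z\le2}\nu_z|1-\phi_i(z)|\le2,\qquad\sum_{z\le2}\nu_z(1-\phi_i(z))^2\le4 .
\end{equation}
Consider $Z^2$, set to zero at an atom with mark $3$ or $4$. On $[0,\tau]$ its compensator
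has density at most
\[
4|Z||\chi|+4\chi^2-\lambda Z^2\le8\chi^2-(\lambda-1)Z^2 .
\]
Since $Z(0)=0$,
\[
\E[Z(\tau)^2;\Omega_\star^h]+(\lambda-1)\E\int_0^\tau Z^2dt\le8\cD .
\]
As $\lambda-1\ge8+16C_0$, this gives \eqref{eq:round} and
$C_0\E\int_0^\tau Z^2dt\le\cD/2$. Before $\tau$ we have $x\rho^a\ge0$, so $X^-\le|Z|$.
Hence \eqref{eq:q} yields $\mathcal Q\ge\cD/2$.

For $x=1$ we have $a\rho^a=\ell^\top u_1-\chi-aZ$ almost everywhere on $[0,\tau]$, and
$a=0$ after $\tau$. The last claim follows from Minkowski's inequality and $f_i\le9$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The positive assertion in (i) is Theorem \ref{thm:tlx}. If both cones are subspaces,
Assumption \ref{uccp} becomes Assumption \ref{ucc} in orthonormal coordinates on them.
This gives the positive assertion in (ii). For hardness we analyze the game defined above.

\emph{Step 1: the assumptions.}
In both cases
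\[
J(0;0,u_2)\le\E w_2^2-r\|u_2\|^2\le-(r-1)\|u_2\|^2
\]
for every square-integrable $u_2$.

In case (N), \eqref{eq:mom} gives
$\lambda|F_1(3)|^2\le(|b|+2|\ell|)^2/\lambda\le1$. Hence
$\sum_z\nu_zF_1(z)F_1(z)^\top\preceq4\ell\ell^\top+I$, and so $R_{11}\succeq I$. Since
$Q\ge0$ and $G\ge\frac12$, Assumption \ref{sign} holds, and so does Assumption \ref{ucc}
with $\delta=1$.

In case (C), let $x=0$ and $u_1\in\cU_1$, so that $Z=X$. By \eqref{eq:qC} we have
$\mathcal Q\ge\cD$. So \eqref{eq:id} and \eqref{eq:round} give
\[
J(0;u_1,0)\ge\mathcal Q+\Delta_1-8\eps\cD\ge\tfrac12\mathcal Q+\Delta_1 .
\]
Since $|\ell^\top u_1|\le d(X,u_1)+|X|$, we have
$\E\int_0^\tau(\ell^\top u_1)^2dt\le4\cD$. Then \eqref{eq:qC} gives
$\E\int_0^\tau|u_1|^2dt\le4\mathcal Q$. Also,
\[
2\E\int_\tau^T|u_1|^2dt\le\Delta_1+2\E[y^2;\Omega_4^h]
=\Delta_1+2\E\int_0^\tau(X-2\ell^\top u_1)^2dt\le\Delta_1+50\cD .
\]
Thus $\|u_1\|^2\le29\mathcal Q+\Delta_1/2\le58J(0;u_1,0)$, and Assumption \ref{uccp} holds
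with $\delta=1/60$.

\emph{Step 2: the candidate.}
From now on $x=1$. For a policy $a$, let $u_1^a=\rho^a(t-)v_{a(t)}$ on $[0,\tau]$, and
continue it by \eqref{eq:tail}. This control is admissible because $0\le\rho^a(t-)\le1$ on
$[0,\tau]$. Under it, $X=\rho^a$ before $\tau$, and $y=\rho^a(\zeta)$ on $\Omega_\star^h$.
Moreover, $\mathcal Q=\Delta_1=0$ and $\widehat\cC\le\cC(a)$. So, for all $u_2\in\cU_2$,
\begin{equation}\label{eq:policy}
J(1;u_1^a,u_2)\le1+\eps\cC(a)-\eps\,\E\big[(\rho^a(\zeta)-rw_2)^2;\Omega_\star^h\big].
\end{equation}
Let $u_1^*$ be the control for $a\equiv0$, and let
$u_2^*=r^{-1}e\mathbf 1_{\Omega_\star^h}\mathbf 1_{(h,T]}$. Then
\begin{equation}\label{eq:half}
J(1;u_1^*,u_2)\le1=J(1;u_1^*,u_2^*)\qquad\text{for all }u_2\in\cU_2 .
\end{equation}

\emph{Step 3: from policies to controls.}
Let $\psi$ be a $1$-Lipschitz function such that
\begin{equation}\label{eq:psi}
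(1+\sigma)\,\E\big[\psi(\rho^a(\zeta))^2;\Omega_\star\big]\le\cC(a)
\qquad\text{for every policy }a.
\end{equation}
For any $u_1\in\cU_1$, Lemma \ref{lem:round} gives
\[
\E[\psi(y)^2;\Omega_\star^h]^{1/2}
\le\Big(\frac{\cC(a)}{1+\sigma}\Big)^{1/2}+3\cD^{1/2}
\le\Big(\frac{\widehat\cC}{1+\sigma}\Big)^{1/2}+9\cD^{1/2}.
\]
Square this, and use Young's inequality together with $\eps\le\sigma/324$. The result is
\begin{equation}\label{eq:transfer}
\eps\,\E[\psi(y)^2;\Omega_\star^h]
\le\eps\widehat\cC+81\eps(1+\sigma^{-1})\cD
\le\eps\widehat\cC+\tfrac12\cD\le\eps\widehat\cC+\mathcal Q .
\end{equation}
By \eqref{eq:neg}, the function $\psi(y)=y^-$ always satisfies \eqref{eq:psi}. Against any
$u_1$, the reply $u_2=y^+u_2^*$ has $\Delta_2=0$ and $y-rw_2=-y^-$ on $\Omega_\star^h$. So
\eqref{eq:id} and \eqref{eq:transfer} give $J\ge1$. With \eqref{eq:half}, this shows that
$V^+(1)=1$ for every $\mathsf w$.

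\emph{Step 4: the case $\mathsf w\notin\mathsf L$.}
By Proposition \ref{prop:sw}(ii), the function $\psi(y)=y-1$ satisfies \eqref{eq:psi}. For
$u_2^*$ we have $\Delta_2=0$ and $rw_2=1$ on $\Omega_\star^h$. So \eqref{eq:id} and
\eqref{eq:transfer} give $J(1;u_1,u_2^*)\ge1$ for all $u_1\in\cU_1$. By \eqref{eq:half},
$(u_1^*,u_2^*)$ is an open-loop saddle point.

\emph{Step 5: the case $\mathsf w\in\mathsf L$.}
Take the policy $a$ from Proposition \ref{prop:sw}(i), and put
$\cR_h=\E[(\rho^a(\zeta)-1)^2;\Omega_\star^h]\le4$. Since
$\PP(\zeta>h)\le2^{-h}\le\sigma/8$, we have $\cR_h\ge\cC(a)+\sigma/2$. Let
$\vartheta=\sigma/16$. For all real $\rho$ and $w$,
\[
(1-\vartheta)(1-w)^2+\vartheta(\rho-w)^2\ge\vartheta(1-\vartheta)(\rho-1)^2 .
\]
Hence \eqref{eq:policy} gives, for every $u_2\in\cU_2$,
\[
(1-\vartheta)J(1;u_1^*,u_2)+\vartheta J(1;u_1^a,u_2)
\le1+\eps\vartheta\big(\cC(a)-(1-\vartheta)\cR_h\big)\le1-\frac{\eps\sigma^2}{64}.
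\]
So $V^+(1)-V^-(1)\ge\eps_0:=\eps\sigma^2/64$, and there is no saddle point.

We have reduced the complement of an arbitrary language in EXPTIME to Problem (E) in
polynomial time. Since EXPTIME is closed under complement, the theorem follows.
\end{proof}

We finish with the Riccati system of the hard games in case (N). The IESREJs
\cite[(4.1)]{TLX} say that $P_1(x^+)^2+P_2(x^-)^2$ solves the stochastic Isaacs equation at
$x=\pm1$. They make sense for any closed cones.

\begin{proposition}\label{prop:ric}
In case (N), for every $\mathsf w$, the IESREJs of the game above have a solution with
$0<P_k\le1+ch$ for $k=1,2$ and with $P_1=1$ on $[0,h]$. The pair $(u_1^*,u_2^*)$ is the
outcome, from $x=1$, of a feedback formed from saddle points of the Hamiltonians.
\end{proposition}

\begin{proof}
After $\tau$ and outside $\Omega_\star^h$, take $P_1=P_2=1$. On $\Omega_\star^h$, the
equations on $[h,T]$ are
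\[
-\dot P_k=\chi_kP_k^2/r,\qquad P_k(T)=1-\eps,
\]
where $\chi_1=1$ and $\chi_2=\max\{((e^\top v)^-)^2:v\in\Pi_2,\ |v|\le1\}\le1$. Thus
$P_1(h)=1$ and $p_\star:=P_2(h)\in[1-\eps,1]$. Both $P_k$ are constant on $[\tau,h]$.

Before $\tau$, take $P_1=1$ and $P_2=p_{\alpha(t)}(t)$. Here
$p_{\dagger_3}=p_{\dagger_4}=1$, $\Phi_i(x)=(x^+)^2+p_i(x^-)^2$, and, for $i\in\mathcal I$,
\[
-\dot p_i=\min_{v\in\Pi_1}\Big\{c+v^\top R_{11}v
+\sum_z\nu_z\big[\Phi_{i\cdot z}(-1+F_1(z)^\top v)-p_i\big]\Big\},\qquad p_i(h)=1 .
\]
This is the equation at $x=-1$. Since $R_{11}\succeq I$, its right side is locally
Lipschitz on the nonnegative orthant. It is at least $c-\nu(U_0)p_i$. Taking $v=0$ shows
that it is at most $c$ when $p_i$ is the largest of all the $p_j$. So the solution exists
on $[0,h]$ and lies in $(0,1+ch]$.

At $x=1$, the corresponding expression in braces is
\[
q(1,v)+\eps f_i(\ell^\top v)^2+\sum_{z\le2}\nu_z(p_{i\cdot z}-1)
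\Big(\big(1+(\phi_i(z)-1)\ell^\top v\big)^-\Big)^2 .
\]
For $i\ne\ex$, each negative part is at most $(1-\phi_i(z))d(1,v)$, so the sum is at least
$-d(1,v)^2$. For $i=\ex$, the sum is at least $-4\eps(\ell^\top v)^2$. By \eqref{eq:q} and
$f_\ex\ge4$, the whole expression is nonnegative. It vanishes at $v_0$. Hence $P_1=1$
solves its equation, with minimizer $v_0$.

On $\Omega_\star^h\times(h,T]$, the maximizing feedback at a positive state is
$r^{-1}P_1Xe$. Along it $P_1X\equiv1$, so its outcome is $u_2^*$.
\end{proof}

\begin{remark}\label{rem:rat}
Let $\Pi_2=[0,\infty)$. If $\Pi_1=[0,\infty)$, then $\ell=1$, $b=-1$, $M=-3$ and $c=0$. If
$\Pi_1$ is the union of the two nonnegative half-axes of $\RR^2$, then Lemma \ref{lem:q}
holds with $v_0=(1,0)^\top$, $v_1=\ell=(0,1)^\top$ and
$q(x,v)=6\big(|v|^2-2x(1,1)v+x^2\big)$. In both examples all data of the hard games are
rational.
\end{remark}

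\begin{remark}
In the games constructed above, the horizon is polynomial in $|\mathsf w|$. The integral
$\int|F_1|^2d\nu$ and all coefficients other than $R_{22}$ are bounded by a constant that
depends only on the cones. However, $\nu(U_0)$, $r$ and $1/\eps_0$ are exponentially large.
Theorem \ref{thm:main} therefore rules out deciding solvability, or computing the value gap
to a prescribed number of digits, in polynomial time. It says nothing about computing the
values to a fixed accuracy, and we do not prove a matching upper bound. In case (C) the
weight $R_{11}$ is not positive semidefinite. This is unavoidable when $Q,G\ge0$, $\Pi_2$
is convex and the second inequality in \eqref{eq:ucc} holds for all controls, at least in
the sense that a uniformly positive $R_{11}$ would make Theorem \ref{thm:tlx} apply.
\end{remark}

\end{document}
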